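# The Cost of Supervision in the SSC-SABB Algorithm: A Golden-Ratio Threshold for Planar Quadratics with Zero Minimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SSC-SABB algorithm of Liu and Dai accepts a Barzilai–Borwein (BB) step if its function value is less than $T$ times that of a supervising gradient step. Their theorem that it inherits the speed of the BB algorithm assumes $T>1$ and a positive minimum value. We study what is lost without these assumptions, for noise-free problems, $T\ge1$, and nonincreasing supervisor stepsizes that tend to zero and have a divergent sum. The algorithm converges R-superlinearly from almost every starting point, on every strictly convex quadratic in two variables with minimum value zero, if and only if $T\ge(1+\sqrt5)/2$. For $T=1$, we obtain an exact rate in every dimension $n\ge2$, near any nondegenerate minimizer of a $C^3$ function with Hessian condition number $\kappa\ge50$. If the supervisor stepsizes are small and slowly varying and the first BB trial step is long enough, then on an open set of starting points the convergence factor is $1-2.1995\ldots/\kappa+O(\kappa^{-2})$. This is close to the worst case of steepest descent.

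**Key Words.** Supervisor-searcher cooperation, Barzilai–Borwein algorithm, superlinear convergence, lower bounds.

## 1. Introduction

A fast minimization algorithm usually needs a safeguard, and one hopes that the safeguard will not slow it down. Liu and Dai (Ref. 1) proposed to use a second algorithm, the supervisor, for this purpose. For $f\ge0$ and $g_k=\nabla f(x_k)$, their SSC-SABB algorithm is

$$x_{k+1}=\begin{cases}x_k-t_kg_k,&\text{if } Tf(x_k-t_kg_k)\le f(x_k-\alpha_kg_k),\\ x_k-\alpha_kg_k,&\text{otherwise.}\end{cases}\tag{1}$$

Here $\alpha_0>0$ is given (they take $\alpha_0=1$), and

$$\alpha_k=\frac{|x_k-x_{k-1}|^2}{(x_k-x_{k-1})^{\mathsf T}(g_k-g_{k-1})},\qquad k\ge1,$$

is the BB stepsize (Ref. 2). We call the two alternatives a *supervisor step* and a *BB step*. Throughout, there is no noise, $T\ge1$, and

$$t_k\ge t_{k+1}>0,\qquad t_k\to0,\qquad \sum t_k=\infty.\tag{2}$$

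Both diminishing sequences tested in Ref. 1 satisfy (2).

Theorem 4.1 of Ref. 1 gives global convergence for $T=1$. Theorem 4.2 there asserts that the algorithm is locally as fast as the BB algorithm, provided that $f>0$ and that $T>1$ is used after an initial phase with $T=1$. In that case, the ratio of the two trial values tends to one, and the supervisor eventually stops acting. The argument does not apply if $T=1$. Nor does it apply if the minimum value is zero, as in zero-residual least squares and in the quadratic test problem of Ref. 1. We show that both restrictions are real, and we measure them. Write $\varphi=(1+\sqrt5)/2$.

- **(i)** Algorithm (1) is R-superlinear from almost every starting point, on every strictly convex quadratic in two variables with minimum value zero, if and only if $T\ge\varphi$ (Corollary 4.1).
- **(ii)** Let $T=1$, and consider a nondegenerate minimizer of a $C^3$ function with Hessian condition number $\kappa\ge50$. Suppose that $\{t_k\}$ is small and slowly varying and that $\alpha_0$ is large enough. Then, on an open set of starting points,
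$$\lim_{k\to\infty}|g_k|^{1/k}=1-\Big(\frac23+\frac{17}{16\log2}\Big)\frac1\kappa+O(\kappa^{-2}).$$
No condition is placed on the dimension or on the intermediate eigenvalues (Theorem 5.1 and Corollary 5.1).
- **(iii)** Under the same conditions, in two variables with minimum value zero, we find the exact factor on an open set for $1\le T\le T_\kappa$, where $T_\kappa\uparrow\varphi$ as $\kappa\to\infty$. The asymptotic number of iterations per digit is of order
$$\frac{\kappa\log(2+\kappa(T-1))}{1+\kappa(T-1)}.$$

Let us compare this with what is known for the unsupervised BB algorithm. On two-dimensional quadratics, it is R-superlinear from almost every starting point (Refs. 2–3). Thus, the failure in (i) is caused by the supervisor. Li and Sun (Ref. 4) gave BB trajectories with the steepest descent factor $(\kappa-1)/(\kappa+1)$, and Yang and Yuan (Ref. 5) proved that this is the worst case, also locally for nonquadratic functions. These extremal examples start in a set of measure zero. Li, Jiang, and Hong (Ref. 6) excluded superlinear convergence on an open set of problems for each $n\ge4$; their spectra lie near a specially constructed one, and their factors are at most $0.61$. For $n=3$, see Gu (Ref. 7).

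It has long been observed numerically that enforcing descent can harm the BB algorithm; see Fletcher (Ref. 8). We know of no earlier lower bound on the rate of (1). Our analysis starts from the logarithmic recurrence of Refs. 2–3. The treatment of intermediate eigenvalues uses a multiplier familiar from the study of steepest descent (Refs. 9–10). The new ingredient is a drift, produced by the supervisor steps, which keeps returning the iteration to a slow zigzag.

Section 2 derives the recurrence. Section 3 proves superlinear convergence for $T\ge\varphi$, and Section 4 proves the converse. Section 5 computes the exact rates.

## 2. SSC Gradient Algorithm on Two-Dimensional Quadratics

Let $f$ be a strictly convex quadratic on $R^2$ with minimum value zero, and let its Hessian have eigenvalues $\mu\le L$. Put $\kappa=L/\mu$. If some $g_k$ is an eigenvector, then (1) reaches the minimizer within two more steps. We count this as superlinear convergence and exclude it below. In particular, $\kappa>1$.

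Let $u_k,v_k>0$ be the absolute values of the components of $g_k$ belonging to $\mu,L$. Define

$$m_k=2\log(v_k/u_k),\qquad \tau(a)=\frac{1+e^a}{\mu+Le^a}.$$

The function $\tau$ is decreasing. The exact line search stepsize at $x_k$ is $\tau(m_k)$, and $\alpha_k=\tau(m_{k-1})$ for $k\ge1$. Put

$$A(a)=1-\mu\tau(a)=\frac{(\kappa-1)e^a}{1+\kappa e^a},\qquad B(a)=L\tau(a)-1=\frac{\kappa-1}{1+\kappa e^a}.$$

Then, for $k\ge1$,

$$m_{k+1}=\begin{cases}m_k-\delta_k,&\text{at a supervisor step},\\ m_k-2m_{k-1},&\text{at a BB step},\end{cases}\tag{3}$$

where

$$\delta_k=2\log\Big|\frac{1-\mu t_k}{1-Lt_k}\Big|=2(L-\mu)t_k+O(t_k^2).$$

Since $f(x_k)=u_k^2(\kappa+e^{m_k})/(2L)$, step $k\ge1$ is a supervisor step if and only if

$$\Phi(m_{k-1},m_k)\ge T\sigma_k,\tag{4}$$

where $\sigma_k=f(x_k-t_kg_k)/f(x_k)$ and

$$\Phi(a,b)=\frac{\kappa A(a)^2+e^bB(a)^2}{\kappa+e^b}.\tag{5}$$

If $Lt_k<1$, then $\delta_k>0$ and $(1-Lt_k)^2\le\sigma_k\le1$. Expanding $f$ along $-g_k$ gives a second formula,

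$$\Phi(a,b)=1+D(b)\,q(q-2),\qquad q=\frac{\tau(a)}{\tau(b)},\qquad D(b)=\frac{\kappa(1+e^b)^2}{(1+\kappa e^b)(\kappa+e^b)}.\tag{6}$$

Note that $D(-b)=D(b)$.

**Lemma 2.1.**

- (i) If $a\ge b$ or $a\ge0$, then $\Phi(a,b)<1$.
- (ii) If $\Phi(a,b)\ge1$, $a'\le a$, and $b'\ge b$, then $\Phi(a',b')\ge\Phi(a,b)$. The inequality is strict if $b'>b$.
- (iii) $\Phi(a,b)\to0$ when $a,b\to+\infty$ and when $a,b\to-\infty$. Also, $\Phi(a,b)\to(\kappa-1)^2$ when $a\to-\infty$ and $b\to+\infty$.

**Proof.** If $a\ge b$, then $0<q\le1$ in (6). If $a\ge0$, then $A(a),B(a)<1$ in (5). This proves (i). If $\Phi(a,b)\ge1$, then $B(a)>1>A(a)$, so increasing $b$ strictly increases the weighted mean (5). At $(a,b')$, we therefore have $q\ge2$, and decreasing $a$ increases (6). This proves (ii). Part (iii) follows from (5). □

Two values of $\Phi$ will be decisive. For $y>0$ and $s=e^{-y}$, let

$$P(y)=\Phi(-y,y)=\frac{(\kappa-1)^2(1+\kappa s^3)}{(1+\kappa s)^3},\qquad Q(y)=\Phi(-3y,-y)=\frac{(\kappa-1)^2s(1+\kappa s^5)}{(1+\kappa s^3)^2(\kappa+s)}.\tag{7}$$

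Differentiation shows that $P$ increases strictly in $y$, from $(\kappa-1)^2/(\kappa+1)^2$ to $(\kappa-1)^2$. Moreover,

$$P(y)<1+e^{3y}/\kappa,\qquad Q(y)<\kappa e^{-y}.\tag{8}$$

A *run* consists of a supervisor step, say step $k$, together with the BB steps before the next supervisor step. Its *level* is $|m_k|$. It has *length* $j$ if the next supervisor step is step $k+j$. By (3),

$$m_{k+i}=U_{i+1}m_k-U_i\delta_k,\qquad 0\le i\le j,\tag{9}$$

where $U_0=0$, $U_1=1$, and $U_{i+1}=U_i-2U_{i-1}$. The numbers $U_1,U_2,\ldots$ are odd and begin

$$1,\ 1,\ -1,\ -3,\ -1,\ 5,\ 7,\ -3,\ -17,\ -11,\ 23,\ 45,\ -1.$$

We also use the positive definite form $N(a,b)=2a^2-ab+b^2$. It satisfies

$$N(b,b-2a)=2N(a,b),\qquad N(a,b)\ge7a^2/4.$$

Thus, $N_k=N(m_{k-1},m_k)$ doubles at each BB step.

**Lemma 2.2.**

- (i) $|U_j|=1$ only for $j=1,2,3,5,13$.
- (ii) $\sum_{j\ge1}1/|U_j|<\infty$.
- (iii) There are absolute constants $J$ and $c>0$ such that every real solution of $b_{i+1}=b_i-2b_{i-1}$ has an index $1\le j\le J$ with
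$$\min(-b_{j-1},\,b_j,\,b_{j+1})\ge c\sqrt{N(b_0,b_1)}.$$

**Proof.** The identity $N(U_j,U_{j+1})=2^j$ reads $(2U_{j+1}-U_j)^2+7U_j^2=2^{j+2}$. By the Ramanujan–Nagell theorem (Ref. 11), $x^2+7=2^p$ has an integer solution $x$ only for $p=3,4,5,7,15$. This proves (i).

For (ii), we use the following result (Ref. 12, Chapter 3). Suppose that an integer binary recurrence has the form $a_1\omega_1^j+a_2\omega_2^j$, where $a_1a_2\ne0$, $|\omega_1|\ge|\omega_2|>0$, and $\omega_1/\omega_2$ is not a root of unity. Then its absolute value is at least $|\omega_1|^{j-C\log j}$, for some $C$ and all large $j$. Here $\omega_{1,2}=(1\pm\sqrt{-7})/2$ have modulus $\sqrt2$. Their ratio is not a root of unity, because $U_j\ne0$ for $j\ge1$.

For (iii), consider a nonzero solution. It has at most one zero term, since $b_i=0$ implies $b_{i+j}=U_jb_{i+1}$. It takes both signs infinitely often, since $b_{i+3}+b_{i+1}+2b_i=0$. Hence $b_{j-1}<0<b_j$ for some $j$, and then $b_{j+1}>0$. These are open conditions on $(b_0,b_1)$. Compactness of the ellipse $N=1$ and homogeneity give $J$ and $c$. □

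## 3. Superlinear Convergence of the SSC-SABB Algorithm

**Theorem 3.1.** Assume (2) and $T\ge\varphi$. For every strictly convex quadratic on $R^2$ with minimum value zero, $|g_k|^{1/k}\to0$ for almost every $x_0$.

**Proof.** The first step changes $m_0$ by a constant depending only on which alternative is chosen. By (3), once the first $k$ choices are fixed, $m_k$ is an affine function of $m_0$ with an odd integer slope. There are countably many such functions. Hence:

$(*)$ If $E\subset R$ has measure zero, then for almost every $x_0$ no $m_k$ lies in $E$.

Below, "late" means that the index is sufficiently large.

*Step 1. It suffices to show that $N_k\to\infty$.* Suppose that $N_k\to\infty$. If step $k$ is a late supervisor step, then $m_k$ and $m_{k+1}=m_k-\delta_k$ are large in absolute value and have the same sign. If $J$ consecutive late steps are BB steps, then Lemma 2.2(iii) supplies two consecutive large positive terms.

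By Lemma 2.1(iii) and (4), every block of $J+1$ late steps therefore contains a BB step which multiplies $f$ by $o(1)$. Every late step multiplies $f$ by at most $T$. Thus $f(x_{k+J+1})/f(x_k)\to0$, and so $|g_k|^{1/k}\to0$.

*Step 2. Two simple cases.* If there are finitely many supervisor steps, then $N_k\to\infty$ unless $m_k=0$ eventually. By $(*)$, this exception has measure zero.

Otherwise, let $k_1<k_2<\cdots$ be the supervisor steps, and put $z_i=m_{k_i}$. Since $N_k\ge7z_i^2/4$ for $k_i<k\le k_{i+1}$, it suffices to prove that $|z_i|\to\infty$. If $T\ge(\kappa-1)^2$, then (4) and (5) give

$$T\sigma_{k_i}\le T-(T-1)\kappa/(\kappa+e^{z_i}),$$

which forces $z_i\to\infty$. We may thus assume that $T<(\kappa-1)^2$.

*Step 3. The event $z_i\to0$ has measure zero.* If $z_i\to0$, then the run lengths tend to infinity, by (4), (9), and $\Phi(0,0)<1$. By Lemma 2.2(ii), choose $J_0$ with

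$$\sum_{j\ge J_0}1/|U_{j+1}|\le1/2.$$

For $k$ with $Lt_k<1$, let $E_k$ be the set of $z\in[-1,1]$ from which some infinite sequence of moves

$$(k,z)\mapsto(k+j,\ U_{j+1}z-U_j\delta_k),\qquad j\ge J_0,$$

keeps the second coordinate in $[-1,1]$. The outer measures of these sets satisfy

$$|E_k|\le\sum_{j\ge J_0}|E_{k+j}|/|U_{j+1}|.$$

Their supremum is finite and is at most half of itself, so it is zero. If $z_i\to0$, then $z_i\in E_{k_i}$ for large $i$. Now apply $(*)$.

*Step 4. If $\limsup|z_i|>0$, then $|z_i|\to\infty$.* Consider the compact set

$$Z=\{y>0:\ P(y)\ge T,\ Q(y)\ge T\}.$$

The assumption $T\ge\varphi$ means that $T-1\ge1/T$. For $y,y'\in Z$, it follows from (8) that

$$e^{3y}>\kappa(T-1)\ge\kappa/T>e^{y'}.\tag{10}$$

We may therefore choose $0<y_1<y_2<3y_1$ with $Z\subset(y_1,y_2)$. Fix $\varepsilon\in(0,y_1/2)$ such that $|z_i|\ge2\varepsilon$ infinitely often. We consider only late runs of level at least $\varepsilon$, and all $o(1)$ terms are uniform over these runs.

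These runs have bounded length. Indeed, since $T<(\kappa-1)^2$, Lemma 2.1(iii) gives an $M$ such that a late step with $m_{k-1}\le-M$ and $m_k\ge M$ is a supervisor step. The doubling of $N_k$ and Lemma 2.2(iii) produce such a pair in a bounded number of BB steps. Also, the length $j$ is at least 2, by Lemma 2.1(i) and $T\sigma_k>1$.

Call a run *expanding* if $|U_{j+1}|\ge3$, and *neutral* otherwise. By (9), an expanding run gives

$$|z_{i+1}|\ge3|z_i|-o(1).$$

By Lemma 2.2(i), a neutral run has $j\in\{2,4,12\}$ and $U_{j+1}=-1$. At the next supervisor step, Lemma 2.1(i) requires $m_{k_{i+1}-1}=U_jz_i+o(1)$ to be negative. Hence $z_i>0$ if $j=4$, and $z_i<0$ if $j=2$ or $12$. In each case, the sign of $z_i$ is reversed and

$$|z_{i+1}|=|z_i|-|U_j|\delta_{k_i}.\tag{11}$$

We claim that two consecutive late runs can both be neutral only if the first has its level in $(y_1,y_2)$. If not, take a sequence of such pairs whose levels tend to $y\in[\varepsilon,\infty]\setminus(y_1,y_2)$. In each pair, one run starts at a positive value and has length 4. By (4), (9), and Lemma 2.1(iii), we get $y<\infty$ and $Q(y)\ge T$. The other run starts at a negative value. Lemma 2.1(ii) gives

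$$\Phi(-7y,3y)>Q(y)\ge T,$$

so that run has length at most 7, hence length 2. Therefore $P(y)\ge T$. This gives $y\in Z$, a contradiction.

Now start with a late run of level $y\ge2\varepsilon$, and follow the neutral runs up to the first expanding one. By the claim and (11), the levels stay above $y-o(1)$ if $y\notin(y_1,y_2)$, and above $y_1-o(1)$ otherwise. In both cases, they stay above $\varepsilon$ and above $(y_1/y_2)y-o(1)$.

The neutral runs cannot continue forever. Their lengths are bounded, so (2) would give $\sum_i\delta_{k_i}=\infty$, contrary to (11). Thus an expanding run occurs, after which the level is at least

$$(3y_1/y_2)\,y-o(1).$$

Since $3y_1/y_2>1$, repetition of this argument gives $|z_i|\to\infty$. □

## 4. Lower Bounds below the Golden Ratio

In Sections 4 and 5, we assume that

$$\kappa\ge50,\qquad 1\le T\le T_\kappa:=\varphi\,(1-1/\kappa)^2(1+\kappa^{-2/3})^{-3}.\tag{12}$$

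We have $T_{50}>1.25$ and $T_\kappa\uparrow\varphi$. Define $\ell>0$ and $Y$ by

$$P(\ell)=T,\qquad Y=\log(\kappa/\varphi).$$

With $s=e^{-y}$, the values of $q$ in (6) that correspond to $P(y)$ and $Q(y)$ are

$$q_1=\frac{\kappa+s}{1+\kappa s},\qquad q_2=\frac{(1-s+s^2)(1+\kappa s)}{1+\kappa s^3}.$$

For $T=1$, the equation $q_1=2$ gives

$$e^\ell=(2\kappa-1)/(\kappa-2)\in(2,\ 33/16].\tag{13}$$

We shall show that the level drifts down to $\ell$, jumps to $3\ell$, and drifts down again. The next lemma ensures that the jump does not leave the region of drift.

**Lemma 4.1.** Under (12), $3\ell<Y$ and $Q(y)>T$ for $\ell\le y\le Y$.

**Proof.** Since $(1+\varphi)/\varphi=\varphi$, formula (7) gives

$$P(Y/3)=\varphi(1-1/\kappa)^2(1+\varphi^{-1/3}\kappa^{-2/3})^{-3}>T_\kappa,$$

$$Q(Y)>\varphi(1-1/\kappa)^2(1+\varphi^3\kappa^{-2})^{-3}>T_\kappa.$$

The first inequality proves $3\ell<Y$. For $s\le\kappa^{-1/2}$, we have

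$$\frac{d\log Q}{d\log s}\ge1-6\kappa s^3-\frac s\kappa>0,$$

so the second proves $Q>T$ for $\varphi/\kappa\le s\le\kappa^{-1/2}$. For $\kappa^{-1/2}<s\le e^{-\ell}$, we have $P(y)\ge T\ge1$, hence $q_1\ge2$. Furthermore,

$$q_2-q_1=\frac{(1-s)^2(\kappa-1)(\kappa s^2-1)}{(1+\kappa s)(1+\kappa s^3)}>0.$$

Since $D$ is even, (6) gives $Q(y)>P(y)\ge T$. □

For use in Section 5, we describe the runs in a more general setting. Let $f$ be $C^3$ near $x^*\in R^n$, with $f(x^*)=0$ and $\nabla f(x^*)=0$. Let $H=\nabla^2f(x^*)$ be positive definite, with extreme eigenvalues $\mu,L$ and spectral projections $\Pi_\lambda$. Put

$$u_k=|\Pi_\mu g_k|,\qquad v_k=|\Pi_Lg_k|,\qquad w_k^\lambda=|\Pi_\lambda g_k|/u_k,\qquad \epsilon_k=u_k+\sum_\lambda w_k^\lambda,$$

where $\lambda$ ranges over the eigenvalues in $(\mu,L)$. Define $\kappa$, $m_k$, $\delta_k$, and runs as before. Constants in $O(\cdot)$ may depend on $f$, $T$, and $\alpha_0$. We work in a ball about $x^*$ on which $|x-x^*|=O(|\nabla f(x)|)$. The iterates remain in this ball as long as the gradients are small and the stepsizes are bounded.

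Let $h_k$ be the stepsize actually used. Taylor's formula gives

$$g_{k+1}=(I-h_kH)g_k+O(|g_k|^2),\qquad f(x)=\tfrac12\nabla f(x)^{\mathsf T}H^{-1}\nabla f(x)+O(|\nabla f(x)|^3).$$

Also, $1/\alpha_{k+1}$ is the Rayleigh quotient of $g_k$ for the Hessian averaged over $[x_k,x_{k+1}]$.

Suppose that $|m_{k-1}|,|m_k|\le8Y$, and that $\epsilon_{k-1}$, $\epsilon_k$, and $Lt_k$ are small. Then $\alpha_k=\tau(m_{k-1})+O(\epsilon_{k-1})$, and both $1-\mu h_k$ and $1-Lh_k$ are bounded away from zero. Consequently, (3) and the ratio on the left of (4) are correct up to $O(\epsilon_{k-1}+\epsilon_k)$, while $\sigma_k=1+O(t_k+\epsilon_k)$. In addition,

$$u_{k+1}=(1-\mu h_k+O(u_k))\,u_k,\qquad w_{k+1}^\lambda\le\Big|\frac{1-\lambda h_k}{1-\mu h_k}\Big|\,w_k^\lambda+O(u_k).\tag{14}$$

In particular, $\epsilon_{k+1}=O(\epsilon_k)$. For a quadratic in two variables, the errors involving $\epsilon_k$ or $u_k$ are absent, and we may read $\epsilon_k=0$.

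Fix $\gamma_0>0$ such that $10\gamma_0\le\ell$, $3\ell+8\gamma_0\le Y$, and $Q>T$ on $[\ell-2\gamma_0,Y]$.

**Lemma 4.2.** For each $\gamma\in(0,\gamma_0]$, the following holds whenever $Lt_k$ and $\epsilon_k$ are sufficiently small. A run starting at step $k$ with level $y\in[\ell-2\gamma,Y]$ is of one of three types:

- (a) $m_k>0$, the length is 4, and $m_{k+4}=-(y-3\delta_k)+O(\epsilon_k)$;
- (b) $m_k<0$, $y\ge\ell-\gamma$, the length is 2, and $m_{k+2}=y-\delta_k+O(\epsilon_k)$;
- (c) $m_k<0$, $y\le\ell+\gamma$, the length is 7, and $m_{k+7}=3y-7\delta_k+O(\epsilon_k)$.

**Proof.** For up to seven steps, (9) holds with error $O(\epsilon_k)$, and $|m_{k+i}|\le8Y$. We list the arguments of $\Phi$ in the successive tests, up to $O(\delta_k+\epsilon_k)$.

If $m_k=y$, they are

$$(y,y),\quad(y,-y),\quad(-y,-3y),\quad(-3y,-y).$$

The first three values of $\Phi$ are less than 1, by Lemma 2.1(i). The fourth is $Q(y)>T$.

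If $m_k=-y$, then for as long as the run continues they are

$$(-y,-y),\ \ (-y,y),\ \ (y,3y),\ \ (3y,y),\ \ (y,-5y),\ \ (-5y,-7y),\ \ (-7y,3y).$$

The second value is $P(y)$, which is less than $T$ for $y\le\ell-\gamma$ and greater than $T$ for $y\ge\ell+\gamma$. The seventh exceeds $Q(y)>T$, by Lemma 2.1(ii). The others are less than 1, by Lemma 2.1(i).

These strict inequalities hold on compact sets of $y$. They therefore decide the actual tests when $Lt_k$ and $\epsilon_k$ are small. The formulas for $m_{k+4},m_{k+2},m_{k+7}$ follow from (9). □

We must also start the first run. Suppose that $\alpha_0\mu\ge1$ and $|m_0|\le Y$. Up to $O(\epsilon_0)$, the ratio $f(x_0-\alpha_0g_0)/f(x_0)$ is at least

$$\frac{(\kappa-1)^2e^{m_0}}{\kappa+e^{m_0}}\ge\frac{\varphi(\kappa-1)^2}{\kappa^2+\varphi}>T_\kappa.\tag{15}$$

Step 0 is then a supervisor step, if $Lt_0$ and $\epsilon_0$ are small. If instead $\alpha_0L$ and $Lt_0$ are both small, step 0 is short whichever alternative is chosen. In that case, we treat it as a supervisor step and compute $\delta_0$ from the stepsize used.

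**Theorem 4.1.** Assume (2) and (12), and let $f$ be a strictly convex quadratic on $R^2$ with minimum value zero. There is an $\eta=\eta(\kappa,T)>0$ such that the following statements hold if $Lt_0\le\eta$ and either $\alpha_0L\le\eta$ or $\alpha_0\mu\ge1$.

- (i) If $\ell\le|m_0|\le Y$, then $\liminf|g_k|^{1/k}>0$.
- (ii) If $T=1$, $\kappa\ge\kappa_0$, and $|m_0|\le Y$, then $\liminf|g_k|^{1/k}\ge1-C/\kappa$. Here $\kappa_0$ and $C$ are absolute constants.

**Proof.** Take $\gamma=\gamma_0$. Choose $\eta<1/2$ so small that Lemma 4.2 applies and every $\delta_k$ is at most $\gamma/4$.

(i) By induction with Lemma 4.2, every run starts at a value in

$$[\ell-5\gamma/4,\ Y]\ \cup\ [-Y,\ -(\ell-2\gamma)].$$

Indeed, type (a) maps the first interval into the second, and type (b) ends in the first. Type (c) ends in $[3\ell-8\gamma,3\ell+3\gamma]$, which is contained in the first. Thus $|m_k|\le8Y$ for all $k$. Every stepsize is then at most $\tau(-8Y)$, and $u_{k+1}\ge A(-8Y)u_k$.

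(ii) By (13), $\ell<1$, so $P(1)>1$. By Lemma 2.1(ii), every step with $m_{k-1}\le-1$ and $m_k\ge1$ is a supervisor step.

Consider a run starting at step $k$ with level at most $\ell$. Then $N_{k+1}\le8$. Once $N\ge c^{-2}$, the run ends within $J$ steps, by Lemma 2.2(iii). Hence $N\le2^{J+1}\max(8,c^{-2})$ throughout the run. All its values $|m_i|$, including the next level, are thus bounded by an absolute constant $M\ge3$. Choose $\kappa_0$ so that $Y\ge M$.

By Lemma 4.2, a run with level in $(\ell,Y]$ either lowers the level or ends at a level at most $3\ell+3\gamma\le M$. A run with level in $(M,Y]$ has length at most 4 and lowers the level by at least $\delta_k$. By (2), the levels eventually enter $[0,M]$, and they remain there. From then on, $|m_k|\le8M$, and every stepsize is at most

$$\tau(-8M)\le(1+e^{8M})/L.$$

Therefore, $u_{k+1}\ge(1-C/\kappa)u_k$ with $C=1+e^{8M}$. □

The condition $|m_0|\le Y$ excludes only a fraction $(4/\pi)\arctan\sqrt{\varphi/\kappa}<2/\sqrt\kappa$ of the directions of the initial gradient. Part (ii) thus applies to nearly all these directions when $\kappa$ is large.

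**Corollary 4.1.** Fix $T\ge1$, $\alpha_0>0$, and any sequence satisfying (2). Algorithm (1) converges R-superlinearly for almost every $x_0$, on every strictly convex quadratic on $R^2$ with minimum value zero, if and only if $T\ge\varphi$.

**Proof.** Sufficiency is Theorem 3.1. If $T<\varphi$, choose $\kappa$ satisfying (12), and then choose $L$ with $L\max(t_0,\alpha_0)\le\eta(\kappa,T)$. By Theorem 4.1(i), superlinear convergence fails on the nonempty open cone $\ell<|m_0|<Y$. □

**Remark 4.1.** The corollary remains true if $T$ is replaced by 1 during a fixed finite initial phase, as in Theorem 4.2 of Ref. 1. The proof of Theorem 3.1 is unaffected. For the converse, take $2\ell<m_0<3\ell$, and take $L$ so small that the level stays above $\ell+\gamma$ during that phase. Every test in the phase then has $\Phi<1$ or $\Phi>T$ with a uniform margin, so the trajectory does not change.

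## 5. Exact Convergence Rate

Put $\chi(y)=2+2\cosh y$, and define

$$\rho(\kappa,T)=\exp\Big\{-\frac1{6\ell}\int_\ell^{3\ell}\log\Big(1+\frac{\kappa\chi(y)}{(\kappa-1)^2}\Big)dy\Big\}.\tag{16}$$

We now require the supervisor stepsizes to be small and slowly varying:

$$t_0\le\eta,\qquad \frac1{t_{k+1}}-\frac1{t_k}\le\eta\ \text{ for all }k,\qquad \frac1{t_{k+1}}-\frac1{t_k}\to0.\tag{17}$$

The sequence $t_k=\min(1.5/\sqrt k,\bar t)$, of the form used in Ref. 1, satisfies (17) if $\bar t$ is small enough.

**Theorem 5.1.** Let $f$ be $C^3$ near a local minimizer $x^*\in R^n$. Let $H=\nabla^2f(x^*)$ be positive definite, with least eigenvalue $\mu$ and condition number $\kappa\ge50$, and let $\alpha_0\mu\ge1$. Assume one of the following:

- (I) $T=1$;
- (II) $1\le T\le T_\kappa$, $f(x^*)=0$, and $H$ has exactly two distinct eigenvalues, as it does when $n=2$.

Then there is an $\eta>0$ with the following property. For every sequence satisfying (2) and (17), there is an open set of starting points, with $x^*$ in its closure, on which $x_k\to x^*$ and

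$$\lim_{k\to\infty}|g_k|^{1/k}=\rho(\kappa,T).$$

**Proof.** When $T=1$, adding a constant to $f$ does not change (1). We may therefore assume $f(x^*)=0$ in both cases.

*Step 1. Multipliers.* A *pair* is a run of type (a) followed by a run of type (b). For a pair at level $y$, the proof of Lemma 4.2 shows that the six stepsizes are

$$0,\quad\tau(y),\quad\tau(y),\quad\tau(-y),\quad0,\quad\tau(-y),$$

up to $O(t_k+\epsilon_k)$. For an intermediate eigenvalue $\lambda$, put $\theta=(\lambda-\mu)/(L-\mu)$. Then

$$\frac{1-\lambda\tau(a)}{1-\mu\tau(a)}=1-\theta(1+e^{-a}).$$

Up to $O(t_k+\epsilon_k)$, the products of the multipliers in (14) over a pair are therefore $G(y)^2$ for $u$ and $W_\lambda(y)^2$ for $w^\lambda$, where

$$G(y)=A(y)A(-y)=\Big(1+\frac{\kappa\chi(y)}{(\kappa-1)^2}\Big)^{-1},\qquad W_\lambda(y)=1-\theta(1-\theta)\chi(y).$$

Although $|W_\lambda|$ may exceed 1 near $y=3\ell$, we claim that

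$$\int_\ell^{3\ell}(W_\lambda^2-1)\,dy<0.\tag{18}$$

Intermediate eigenvalues occur only in case (I), so (13) applies. With $p=\theta(1-\theta)\in(0,1/4]$, we have $W_\lambda^2-1\le(p/4)\chi(\chi-8)$. By (13),

$$\int_\ell^{3\ell}\chi(\chi-8)\,dy=-20\ell-8(\sinh3\ell-\sinh\ell)+\sinh6\ell-\sinh2\ell<-13.8-25.5+39<0.$$

This proves (18).

*Step 2. One round.* Let $C_1>1$ bound the multipliers in (14) and the one-step growth factor of $\epsilon_k$. Put

$$K_0=6\ell\log C_1,\qquad K=K_0+3.$$

We shall choose $\gamma$ small, and then $\eta$ small. Suppose that step $k$ is a supervisor step, put $d=2(L-\mu)t_k$, and assume that

$$|m_k-3\ell|\le8\gamma,\qquad w_k^\lambda\le e^{-K/d}\ \text{ for all }\lambda,\qquad 0<u_k\le e^{-2K/d}.\tag{19}$$

For $k\le i\le k+6\ell/d$, condition (17) gives $t_i=(1+O(\eta))t_k$, and hence $\delta_i=(1+O(\eta))d$. In this range, as long as the levels stay in $[\ell-2\gamma,Y]$, we also have

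$$\epsilon_i\le ne^{-(K-K_0)/d}=O(\eta d).$$

Thus Lemma 4.2 applies, and each pair lowers the level by $4d(1+O(\eta))$.

Pairs follow one another until a run of type (a) is followed by one of type (c). Since type (b) requires $y\ge\ell-\gamma$, the levels stay above $\ell-2\gamma$. The run of type (c) starts at a level in $[\ell-2\gamma,\ell+\gamma]$. Call this whole sequence of runs a *round*, and let the next one start at step $k'$.

The total fall in level is at most $2\ell+10\gamma\le3\ell$. Hence

$$k'-k\le(9\ell/2d)(1+O(\eta))+11<6\ell/d,$$

so the round is completed within the range considered. By Lemma 4.2(c), $|m_{k'}-3\ell|\le8\gamma$.

The levels of the pairs form a grid of spacing $4d(1+O(\eta))$, with endpoints within $O(\gamma)$ of $3\ell$ and $\ell$. For each fixed continuous function $\psi$, it follows that

$$4d\sum_{\text{pairs}}\psi(y)=\int_\ell^{3\ell}\psi(y)\,dy+o(1),\tag{20}$$

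where the error tends to zero with $\gamma$ and $\eta$, uniformly over rounds.

*Step 3. The rounds continue forever.* Apply (20) to $\log G^2$ and to $W_\lambda^2-1$, and use (18) and $x\le e^{x-1}$. The last eleven steps of a round contribute a bounded factor. We obtain a constant $c_0\in(0,1]$, depending only on $H$ and $T$, such that, for small $\gamma$ and $\eta$,

$$u_{k'}\le e^{-2c_0/d}u_k,\qquad w_{k'}^\lambda\le e^{-2c_0/d}w_k^\lambda+e^{(K_0+1)/d}u_k.$$

The last term bounds the additive errors in (14). There are $O(1/d)$ of them, and each contributes $O(e^{K_0/d}u_k)$ at step $k'$. By (19),

$$u_{k'}\le e^{-(2K+2c_0)/d},\qquad w_{k'}^\lambda\le2e^{-(K+2c_0)/d}\le e^{-(K+c_0)/d}.$$

The next value $d'$ of $d$ satisfies $1/d'=(1+O(\eta))/d$. For small $\eta$, we have $K/d'\le(K+c_0)/d$, so (19) holds again at step $k'$.

Take the set of $x_0$ near $x^*$ which satisfy (19) strictly at $k=0$. Since $\nabla f$ is a local diffeomorphism, this set is open and has $x^*$ in its closure. By (15), step 0 is a supervisor step. By induction, the trajectory consists entirely of rounds.

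*Step 4. The rate.* We have $t_k\to0$, $\epsilon_k\to0$, and $1/t_{k+1}-1/t_k\to0$. For late rounds, Lemma 4.2 and Step 2 therefore apply with arbitrarily small $\gamma$ and $\eta$. In particular, the level at the run of type (c) tends to $\ell$, and the starting level of the next round tends to $3\ell$. Hence the error in (20) tends to zero along the trajectory. Taking $\psi=\log G^2$ and $\psi=1$ gives

$$4d\log(u_{k'}/u_k)\to2\int_\ell^{3\ell}\log G\,dy,\qquad 4d(k'-k)\to12\ell.$$

Thus $\log(u_{k'}/u_k)/(k'-k)\to\log\rho(\kappa,T)$.

By (17), the length of a round is $O(1/t_k)=o(k)$. Each step changes $\log u_k$ by a bounded amount. It follows that $k^{-1}\log u_k\to\log\rho(\kappa,T)$ along the full sequence. Finally, $|g_k|/u_k$ is bounded above and below by positive constants, and $\rho(\kappa,T)<1$. □

**Corollary 5.1.** As $\kappa\to\infty$,

$$\rho(\kappa,1)=1-\Big(\frac23+\frac{17}{16\log2}\Big)\frac1\kappa+O(\kappa^{-2}).$$

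Under (12),

$$-\log\rho(\kappa,T)\asymp\frac{1+\kappa(T-1)}{\kappa\log(2+\kappa(T-1))},$$

where $\asymp$ denotes equality up to absolute positive factors.

**Proof.** For $T=1$, (13) gives $\ell=\log2+O(1/\kappa)$. The first assertion follows from (16) and

$$\int_{\log2}^{3\log2}\chi\,dy=4\log2+51/8.$$

In general, $s=e^{-\ell}$ lies in $(\kappa^{-1/3},1/2)$, by Lemma 4.1, (13), and the monotonicity of $P$. Hence $D(\ell)\asymp1/(\kappa s)$ and $q_1\asymp1/s$, with $q_1\ge2$. By (6), $\kappa(T-1)\asymp q_1^2(q_1-2)$. Therefore,

$$1+\kappa(T-1)\asymp e^{3\ell},\qquad \ell\asymp\log(2+\kappa(T-1)).$$

Since $e^{3\ell}<\kappa$, the integrand in (16) is $\asymp e^y/\kappa$. Its integral is $\asymp e^{3\ell}/\kappa$. □

**Remark 5.1.** On these trajectories, asymptotically two thirds of the BB trial steps are accepted. The slowness is therefore not explained by iterations wasted on supervisor steps. The accepted stepsizes in a pair are close to $\tau(y)$ and $\tau(-y)$, which are the two stepsizes of the steepest descent zigzag (Ref. 9). The supervisor rejects the long step $\tau(-3y)$ that would break this pattern.

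## 6. Conclusions

In the SSC-SABB algorithm, the supervisor can determine the rate of convergence even though its stepsizes tend to zero. For $T=1$, under the hypotheses of Theorem 5.1, the asymptotic number of iterations per digit on an open set is about 91% of the worst case of steepest descent when $\kappa$ is large. For planar quadratics with zero minimum and stepsizes satisfying (2), the least $T\ge1$ that preserves almost-everywhere superlinear convergence on the whole class is the golden ratio. The range $4\le T\le6$, recommended in Ref. 1 on experimental grounds, lies above this threshold.

The constants $\eta$, $\kappa_0$, and $C$ have not been made explicit. Constant supervisor stepsizes and noisy evaluations are not covered by these results.
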